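# Optimal Rates for Limited-Delay Universal Lossy Coding over Unreliable Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study limited-delay coding of individual sequences over a known noisy channel with finite input memory, stationary noise and no feedback. The decoder may have side information. György and Neu obtained expected normalized distortion redundancy $O(\sqrt{\ln T/T})$ at length $T$, relative to a finite class of limited-memory codes, assuming a positive error exponent. We determine how far this bound and its hypothesis can be improved. Suppose that $b_k$ channel uses suffice to send $k$ bits with error probability $2^{-k}$. For a fixed reference class and known $T$, we construct a scheme whose redundancy is at most a constant times**

$$\Psi_T(b)=\sum_{k\ge1}\min\left\{2^{-k},\sqrt{2^{-k}b_k/T}\right\}.$$

**For every nondecreasing sequence with $b_k\ge 2k$, we give a zero-delay example with side information and two reference codes in which no scheme does better, up to a constant factor. Hence such a sequence guarantees redundancy $O(T^{-1/2})$ if and only if $\sum_k\sqrt{2^{-k}b_k}<\infty$. If the error probability at block length $n$ decays as $n^{-\alpha}$, the worst-case redundancy has order $T^{-1/2}$ for $\alpha>1$, $T^{-1/2}\ln T$ for $\alpha=1$, and $T^{-\alpha/(1+\alpha)}$ for $\alpha<1$. The same exponents occur on a binary erasure channel without side information.**

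***Index Terms*— Distortion redundancy, individual sequences, joint source-channel coding, minimax lower bounds, switching cost, universal coding.**

## I. Introduction

An arbitrary source sequence $x_1,x_2,\ldots$ is to be sent over a known noisy channel, with one channel use per source symbol, bounded delay and no feedback. A finite class of reference codes is given, and we want one scheme that performs almost as well as the best of them on every sequence. Its distortion redundancy is the worst-case excess of its expected average distortion over that of the best reference code. The encoder can learn which code is doing well. To inform the decoder, however, it must interrupt the data, and its message may be lost.

For noiseless channels, Linder and Lugosi [1] introduced the problem and obtained redundancy $O(T^{-1/5}\ln T)$ against scalar quantizers. Weissman and Merhav [2] obtained $O(T^{-1/3})$ against finite classes of limited-delay, limited-memory codes. Their method was extended to noisy channels by Matloub and Weissman [3], and to decoder side information by Reani and Merhav [4]. György, Linder and Lugosi [5] proved a lower bound of order $T^{-1/2}$ for scalar quantization.

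The best previous upper bound we know for noisy channels is $O(\sqrt{\ln T/T})$, due to György and Neu [6, Theorem 3]. They use the shrinking dartboard algorithm [7] to make changes of code rare, and protect each change with a channel code of length $O(\ln T)$. This relies on an error probability that decays exponentially with the block length. It leaves open whether the logarithm is needed, and how reliable the channel has to be.

We answer both questions. Say that a channel has *profile* $b=(b_k)_{k\ge1}$ if it can carry $k$ bits in $b_k$ uses with error probability at most $2^{-k}$. Put

$$\psi_{T,k}(b)=\min\left\{2^{-k},\sqrt{2^{-k}b_k/T}\right\},\qquad \Psi_T(b)=\sum_{k\ge1}\psi_{T,k}(b). \tag{1}$$

Fix the number of reference codes and the memories of the channel and the reference decoders. For nondecreasing $b$ with $b_k\ge2k$, we show that the optimal redundancy, in the worst case over systems with profile $b$, has order $\Psi_T(b)$. Some cases follow.

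| Error probability at block length $n$ | Order of $b_k$ | Order of the worst-case redundancy |
|---|---|---|
| $e^{-\sigma n}$ | $k$ | $T^{-1/2}$ |
| $n^{-\alpha}$, $\alpha>1$ | $2^{k/\alpha}$ | $T^{-1/2}$ |
| $1/(n\ln n)$ | $2^k/k$ | $\sqrt{\ln T/T}$ |
| $1/n$ | $2^k$ | $\ln T/\sqrt T$ |
| $n^{-\alpha}$, $\alpha<1$ | $2^{k/\alpha}$ | $T^{-\alpha/(1+\alpha)}$ |

Thus the logarithm can be removed for all the channels of [6], whatever the dependence in their noise. Exponential reliability can be weakened to any power $n^{-\alpha}$ with $\alpha>1$, but not to $1/n$.

The upper bound holds for every delay and assumes that $T$ is known. The lower bounds concern zero delay and use nonergodic noise. The example that matches the whole sum (1) uses side information. Its alphabets are infinite, but can be made finite for each given $T$. Without side information we match the largest term of (1), which gives the same order in the first, second and last rows of the table.

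From [6] we take the use of a random signal to announce a change, and from [3] the use of expected distortions as losses. The new ingredient is a prediction algorithm in which every change expires at a prescribed time. Most changes expire soon and need little protection. Learners running on several time scales have been used for other purposes in [8]–[10]. The form of (1), and the source in our lower bound, were suggested by the Maxwell–Woodroofe condition [11] and the dyadic variance inequality of Peligrad and Utev [12, Proposition 2.1]. We do not use their theorems.

Section II describes the prediction algorithm, and Section III the coding model. The upper bound is proved in Section IV and the lower bound in Section V. Section VI treats the binary erasure channel.

## II. Exponential Weights with Expiring Switches

There are $N\ge2$ actions. At time $t$ we choose an action $\mathbf i_t$ and then observe a loss vector $d_t\in[0,1]^N$. The losses are fixed in advance. Write $L_I=\sum_{t\in I}d_t$ for an interval $I$, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

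Given positive integers $n_0,w_1,\ldots,w_J$, let $n_j=2n_{j-1}+w_j$. We organize an interval of $n_J$ instants, the *root*, as a binary tree. A node of level $0$, or *leaf*, is an interval of length $n_0$. A node $I$ of level $j\ge1$ consists, in this order, of

- a left child $I_0$ of level $j-1$;
- a *window* $W_I$ of length $w_j$;
- a right child $I_1$ of level $j-1$.

The root has level $J$, and there are $2^{J-j}$ nodes of level $j$. The leaves and windows partition the root. We write $j(I)$ for the level of $I$.

Choose $\lambda_0,\Delta_1,\ldots,\Delta_J>0$ and let $\lambda_j=\lambda_{j-1}+\Delta_j$. Give the root the uniform distribution on the actions, and define recursively

$$p_{I_0}=p_I,\qquad p_{I_1}(i)\propto p_I(i)\,e^{-L_{I_0}(i)/\lambda_{j(I)}},\qquad \tau_I=\mathrm{TV}(p_I,p_{I_1}).$$

Let $p_t=p_I$ if $t$ lies in the leaf $I$, and $p_t=p_{I_1}$ if $t\in W_I$.

To *move* an action $i$ from $p$ to $q$, keep it with probability $\min\{1,q(i)/p(i)\}$, and otherwise redraw it with probabilities proportional to $(q-p)_+$. This is the standard maximal coupling. If $i$ has law $p$, the result has law $q$ and differs from $i$ with probability $\mathrm{TV}(p,q)$.

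Let $h$ be the number of levels $j\in\{1,\ldots,J\}$ with $n_j\le\lambda_0/2$. For $1\le j\le h$, put $\pi_j=n_j/\lambda_0$. These numbers sum to at most $1$, because $n_j\ge2n_{j-1}$.

**Algorithm 1** Exponential Weights with Expiring Switches

1. Draw $\mathbf j\in\{0,\ldots,h\}$ with $\mathbb P[\mathbf j=j]=\pi_j$ for $j\ge1$. A level $j\ge1$ is *active* if $j>h$ or $j=\mathbf j$.
2. Draw the action of the root uniformly. A left child inherits the action $\mathbf i_I$ of its parent $I$.
3. At the start of the window of a node $I$ of level $j$, obtain $\mathbf i_{I_1}$ as follows.
   - If $j>h$, move $\mathbf i_I$ from $p_I$ to $p_{I_1}$.
   - If $j=\mathbf j$, let $I^*$ be the level-$h$ node containing $I$. Move $\mathbf i_I$ from $p_{I^*}$ to $q_I=p_{I^*}+(p_{I_1}-p_I)/\pi_j$.
   - Otherwise set $\mathbf i_{I_1}=\mathbf i_I$.
4. Play $\mathbf i_t=\mathbf i_I$ in a leaf $I$, and $\mathbf i_t=\mathbf i_{I_1}$ in a window $W_I$.

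We say that $I$ *switches* if $\mathbf i_{I_1}\ne\mathbf i_I$. A switch has no effect after the end of $I$. The next two lemmas are proved in the Appendix.

*Lemma 1:* Algorithm 1 is well defined, and $\mathbf i_t$ has law $p_t$. A node $I$ switches with probability $\tau_I$. Level $j$ is active with probability at most $2n_j/\lambda_0$.

*Lemma 2:* For any numbers $c_j\ge w_j$,

$$\sum_t\langle p_t,d_t\rangle+4\sum_Ic_{j(I)}\tau_I\le\min_iL_{\rm root}(i)+\lambda_J\ln N+\frac{2^Jn_0^2}{8\lambda_0}+3\sum_{j=1}^J\frac{2^{J-j}c_j^2}{\Delta_j},$$

where $t$ ranges over the root and $I$ over the nodes of positive level.

The smaller nodes use larger learning rates $1/\lambda_j$. The gain from this difference is quadratic in $\tau_I$, and it is what pays for the switches in Lemma 2.

## III. Limited-Delay Codes over Noisy Channels

Let $(Z_t)$ be a stationary noise process with known law, independent of all randomization in the coding scheme. At time $t$ the encoder sends $y_t$. The decoder observes a channel output and side information,

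$$\hat y_t=\chi(y_{t-r}^t,Z_t),\qquad u_t=\chi'(x_t,Z_t).$$

Here $r\ge0$ is the input memory, and inputs before time $1$ are fixed. The variable $Z_t$ may include the whole past of the noise, so the model contains both settings of [6, Section VI]. *No side information* means that $\chi'$ is constant.

A delay-$\delta$ scheme computes $y_t$ from $x^{t+\delta}$ and private randomness. It computes the reproduction $\hat x_t$ from $(\hat y^t,u^t)$. The distortion $d(x_t,\hat x_t)$ lies in $[0,1]$.

The reference class consists of $N\ge2$ deterministic delay-$\delta$ codes $(f^{(i)},g^{(i)})$ of memory $s$. That is, $g_t^{(i)}$ uses only $(\hat y_{t-s}^t,u_{t-s}^t)$. Let $\hat x_{t,i}$ be the reproduction obtained when code $i$ is used throughout, and put

$$d_t(i)=\mathbb E\,d(x_t,\hat x_{t,i}). \tag{2}$$

The encoder can compute (2) from $x^{t+\delta}$. The *expected normalized distortion redundancy* of a scheme is

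$$\widehat R_T=\sup_{x^{T+\delta}}\frac1T\left\{\sum_{t=1}^T\mathbb E\,d(x_t,\hat x_t)-\min_i\sum_{t=1}^Td_t(i)\right\}.$$

The channel, side information, distortion measure and reference class together form a *system*.

A *channel code* of length $n$ assigns an input word of length $n$ to each message. Its decoding rule uses only the last $n-r$ outputs of the block, so the result does not depend on inputs outside the block. Error probability means maximal error probability. By stationarity, it does not depend on when the block starts. Such codes can be padded and concatenated.

A nondecreasing sequence $b$ of positive integers is a *profile* of the system if, for every $k\ge1$, there is a channel code of length at most $b_k$ with $2^k$ messages and error probability at most $2^{-k}$. We use the notation (1) for arbitrary nonnegative sequences.

## IV. The Algorithm

A message announcing a switch will contain the index of a reference code and a random tag. We first state the bound in terms of channel codes large enough to carry both.

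*Theorem 1:* Let $m_1\le m_2\le\cdots$ be positive integers with $m_1\ge r+s$. Suppose that for every $k$ there is a channel code $\mathcal C_k$ of length $m_k$ with $N4^k$ messages and error probability at most $2^{-k}$. Then, for every $T$, there is a delay-$\delta$ scheme with

$$\widehat R_T\le100\sqrt{\ln N}\;\Psi_T(m).$$

*Corollary 1:*

(a) Every system with profile $b$ admits, for every $T$, a scheme with $\widehat R_T\le C\,\Psi_T(b)$, where $C$ depends only on $N,r,s$.

(b) Suppose, as in [6], that there are $R,\sigma>0$ such that for every $n$, after $r$ reset symbols, $n$ channel uses carry $\lfloor e^{Rn}\rfloor$ messages with error probability at most $e^{-\sigma n}$. Then one can achieve

$$\widehat R_T\le500\sqrt{\frac{\mu\ln N}{T}},\qquad \mu=1+r+s+\frac{\ln(4N)}R+\frac1\sigma .$$

*Proof:* For (a), let $a=2+\lceil\log_2N\rceil$ and $k_0=\lceil\log_2a\rceil$. Concatenating $a$ codes with $2^{k+k_0}$ messages gives at least $N4^k$ messages and error probability at most $2^{-k}$. We can therefore take $m_k=(a+r+s)b_{k+k_0}$. Then

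$$\psi_{T,k}(m)\le2^{k_0}\sqrt{a+r+s}\;\psi_{T,k+k_0}(b).$$

For (b), take $m_k=r+s+\lceil\ln(N4^k)/R+k/\sigma\rceil\le k\mu$ and use $\sum_k\sqrt{k2^{-k}}\le5$. ■

We now describe the scheme of Theorem 1. Let $\ell_k=2^km_k$, so that $\psi_{T,k}(m)=2^{-k}\min\{1,\sqrt{\ell_k/T}\}$. If $\ell_1>T$, then $\Psi_T(m)=1$ and any scheme will do. Otherwise let

$$K=\max\{k:\ell_k\le T\},\qquad n_0=\max\{\ell_1,\lceil4^{-K}T\rceil\}\le T.$$

As long as $n_{j-1}<T$, define

$$k_j=\max\{k:\ell_k\le n_{j-1}\},\qquad w_j=m_{k_j},\qquad n_j=2n_{j-1}+w_j,\qquad c_j=2^{-k_j}n_{j-1}.$$

Let $J$ be the first index with $n_J\ge T$. These definitions give

$$w_j\le c_j,\qquad 2n_{j-1}\le n_j\le\tfrac52n_{j-1},\qquad n_J\le\tfrac52T,\qquad J\le2K. \tag{3}$$

Finally, put $c_0=n_0$ and

$$a_j=2^{(J-j)/2}c_j,\qquad A=\sum_{j=0}^Ja_j,\qquad\lambda_0=\frac{2A}{\sqrt{\ln N}},\qquad\Delta_j=\frac{2a_j}{\sqrt{\ln N}}. \tag{4}$$

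The first $2m_K$ instants form a *preamble*, and the root starts immediately afterwards. Beyond time $T$ we continue the source arbitrarily and set the losses to zero. We regard a message of $\mathcal C_k$ as a string of $2k$ bits together with an index in $\{1,\ldots,N\}$.

**Algorithm 2** Universal Coding over an Unreliable Channel

*Encoder:*

1. Run Algorithm 1 with the losses (2). Independently, draw a uniform tag $\mathbf v\in\{0,1\}^{2K}$. Let $\mathbf v^{(j)}$ denote its first $2k_j$ bits.
2. In the preamble, use $\mathcal C_K$ twice, to send $(\mathbf v,\mathbf i_{\rm root})$ and then $\mathbf j$. The second message fits because $J+1\le4^K$.
3. If a node $I$ of level $j$ switches, send $(\mathbf v^{(j)},\mathbf i_{I_1})$ in $W_I$, using $\mathcal C_{k_j}$.
4. At all other times send $f_t^{(\mathbf i_t)}(x^{t+\delta})$.

*Decoder:*

1. Decode the preamble and treat the result as correct. This gives an index $\hat{\mathbf i}_{\rm root}$.
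2. For each node $I$ of an active level $j$, apply the decoding rule of $\mathcal C_{k_j}$ to $W_I$. If the decoded string equals $\mathbf v^{(j)}$, let $\hat{\mathbf i}_{I_1}$ be the decoded index. In every other case, a child inherits the index of its parent.
3. In a leaf $I$ or a window $W_I$, reproduce the source with reference decoder $\hat{\mathbf i}_I$. In the preamble, output arbitrary symbols.

*Proof of Theorem 1:* Write $\Psi=\Psi_T(m)$, and let $\tilde x_t=\hat x_{t,\mathbf i_t}$ for $t$ in the root. The actions are independent of the noise, so Lemma 1 gives

$$\mathbb E\,d(x_t,\tilde x_t)=\langle p_t,d_t\rangle\qquad(t\le T). \tag{5}$$

We bound the expected number of instants at which the decoder does not output $\tilde x_t$.

Call a node $I$ of level $j\ge1$ *faulty* in either of two cases:

- It switches and its message is decoded incorrectly. The switch and the message are independent of the noise, so this has probability at most $\tau_I2^{-k_j}$.
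- Its level is active, it does not switch, and the string decoded from $W_I$ equals $\mathbf v^{(j)}$.

Consider the second case. Windows are disjoint from one another and from the preamble. Hence, when $I$ does not switch, the string decoded from $W_I$ is determined by the source, the choices of Algorithm 1 and the noise. These are jointly independent of $\mathbf v$. By Lemma 1, the second case has probability at most $(2n_j/\lambda_0)4^{-k_j}$.

Declare the following instants *spoiled*:

- all instants, if the preamble is decoded incorrectly;
- the preamble and the $r+s$ instants after it;
- for each switching node $I$, the window $W_I$, the $r+s$ instants after $W_I$, and the $r+s$ instants after $I$;
- for each faulty node $I$, the whole of $I_1$.

Suppose that $t$ is not spoiled. Induction down the tree gives $\hat{\mathbf i}_I=\mathbf i_I$ for every node containing $t$. Since $t$ is not in the window of a switching node, the decoder uses index $\mathbf i_t$. The action can change only at the start of the window of a switching node or just after the end of such a node. Thus the inputs at times $t-r-s,\ldots,t$ are those of reference code $\mathbf i_t$. It follows that $\hat x_t=\tilde x_t$.

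Since $r+s\le m_K\le2^{-K}T$, the first two items spoil at most $5\cdot2^{-K}T$ of the first $T$ instants in expectation. A switching node of level $j$ spoils at most $w_j+2(r+s)\le3c_j$ instants under the third item. By (3), the expected contribution of a node of level $j$ is therefore at most

$$3c_j\tau_I+n_{j-1}\left(\tau_I2^{-k_j}+\frac{2n_j}{\lambda_0}4^{-k_j}\right)\le4c_j\tau_I+\frac{5c_j^2}{\lambda_0}.$$

Combine this with (5), Lemma 2 and (4). Since the reference losses in the preamble are nonnegative,

$$\begin{aligned}T\widehat R_T&\le5\cdot2^{-K}T+\lambda_J\ln N+3\sum_{j=1}^J\frac{a_j^2}{\Delta_j}+\frac5{\lambda_0}\sum_{j=0}^Ja_j^2\\&\le5\cdot2^{-K}T+\left(4+\tfrac32+\tfrac52\right)A\sqrt{\ln N}.\end{aligned} \tag{6}$$

It remains to bound $A$. The terms of $\Psi$ with $k>K$ sum to $2^{-K}$, so

$$\Psi\ge\tfrac12\sqrt{\ell_1/T}+2^{-K}.$$

Also $2^{J-j}\le n_J/n_j\le5T/(2n_j)$ and $n_0\le\ell_1+4^{-K}T$. Hence $a_0\le\sqrt{5Tn_0/2}\le\sqrt{10}\,T\Psi$.

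For $j\ge1$ we have $a_j\le2^{-k_j}\sqrt{5Tn_{j-1}/4}$. The numbers $n_{j-1}$ with $k_j=k$ are smaller than $\min\{\ell_{k+1},T\}$, and each is at least twice the preceding one. Thus

$$\sum_{j=1}^Ja_j\le\frac{\sqrt5}2(2+\sqrt2)\,T\sum_{k\ge1}2^{-k}\min\left\{1,\sqrt{\ell_{k+1}/T}\right\}\le\sqrt5\,(2+\sqrt2)\,T\Psi.$$

So $A\le11T\Psi$, and (6) yields $\widehat R_T\le(5+88\sqrt{\ln N})\Psi\le100\sqrt{\ln N}\,\Psi$. ■

## V. A Matching Lower Bound

*Theorem 2:* Let $b$ be a nondecreasing sequence of integers with $b_k\ge2k$, and let $c=10^{-5}$. The systems below have $N=2$ and $r=s=\delta=0$. The bounds hold for every zero-delay scheme, even if the encoder and decoder share randomness.

(a) There is a system with profile $b$, with side information and infinite alphabets, for which $\widehat R_T\ge c\,\Psi_T(b)$ for all $T\ge2$. For every $k$ and $n\ge b_k$, its channel carries $\lceil n/2\rceil$ bits in $n$ uses with error probability at most $2^{-k}$.

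(b) For each $T\ge2$, there is a system with profile $b$, side information and finite alphabets for which $\widehat R_T\ge c\,\Psi_T(b)$.

(c) For each $T\ge2$, there is a system with profile $b$, finite alphabets and no side information for which $\widehat R_T\ge c\max_k\psi_{T,k}(b)$.

*Corollary 2:* Let $b$ be as in Theorem 2. Consider the zero-delay systems with profile $b$ in which $N,r,s$ are bounded by fixed constants. For $T\ge2$, the supremum of their optimal redundancies is $\Theta(\Psi_T(b))$. All of them admit redundancy $O(T^{-1/2})$ if and only if

$$\sum_{k\ge1}\sqrt{2^{-k}b_k}<\infty. \tag{7}$$

*Proof:* Combine Corollary 1(a) and Theorem 2(a). By monotone convergence, $\sqrt T\,\Psi_T(b)$ increases to the series in (7). ■

The table in Section I follows by splitting (1) at the last $k$ with $2^kb_k\le T$.

*Remark (Positive rate does not help):* By the last assertion of Theorem 2(a), the lower bound persists if we keep the positive-rate assumption of [6] and weaken only the decay of the error probability, allowing a countable input alphabet.

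The construction has the following idea. With probability about $2^{-k}$, the receiver is in a state in which reaching it takes about $b_k$ channel uses. The better code for that state can then stay the same for about $2^kb_k$ steps without being worth announcing. Independent choices for different states would add the terms of (1) only in squares. We derive all the choices from one random walk, so that the terms themselves add.

*Lemma 3:* Let $\beta_1,\beta_2,\ldots$ be nonnegative integers, and suppose that $\mathcal K=\{k:\beta_k>0\}$ is nonempty. There is a system with $N=2$, $r=s=\delta=0$ and profile

$$k+\max\{k,\beta_1+\cdots+\beta_k\},\qquad k\ge1,$$

for which $\widehat R_T\ge\Psi_T(\beta)/3000$ for all $T\ge2$ and all zero-delay schemes, even with shared randomness. If $\mathcal K$ is finite, the alphabets can be taken finite. If $|\mathcal K|=1$, the side information can also be omitted.

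*Proof:*

**The channel.** A state $\Theta$ is drawn once. It equals $k\in\mathcal K$ with probability $\rho_k=2^{-k-6}$, and $0$ with the remaining probability $\rho_0\ge1/2$. In state $k\in\mathcal K$, a phase $\varphi$ is drawn uniformly modulo $\beta_k$. Let $(\xi_t)$ be independent fair bits.

An input is either a bit or a *packet*. A packet consists of an address in $\mathcal K$ and a finite binary string.

- In state $0$, a bit is delivered unchanged, and a packet produces the output $\xi_t$.
- In state $k\in\mathcal K$, a packet addressed to $k$ is delivered if $t+\varphi\equiv0\pmod{\beta_k}$. Everything else is erased.

The noise at time $t$ consists of $\Theta$, $\xi_t$ and, in a nonzero state, the residue of $t+\varphi$. It is stationary.

To send a message of $n$ bits, first send the bits. Then, for each $i\in\mathcal K$ with $i\le k$, send $\beta_i$ consecutive packets addressed to $i$ that contain the message. This takes

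$$n+\beta_1+\cdots+\beta_k \tag{8}$$

uses and fails only if $\Theta>k$, an event of probability at most $2^{-k}$. Taking $n=k$ gives the stated profile.

If $\mathcal K$ is finite, restrict packets to at most $P=2\sum_i\beta_i$ bits and split longer messages. The length for $k$ bits becomes $k+\lceil k/P\rceil(\beta_1+\cdots+\beta_k)$. This is unchanged for $k\le P$ and is at most $2k$ for $k>P$.

**The source and the distortion.** A source symbol $x$ consists of a data bit $\kappa(0)$ and, for each $k\in\mathcal K$, a key bit $\kappa(k)$ and a sign $\epsilon(k)$. The side information is $(k,\kappa_t(k))$ in state $k\in\mathcal K$, and a constant in state $0$.

A reproduction is a bit $z$ or a triple $(k,z,a)$ with $k\in\mathcal K$ and $a=\pm1$. Set

$$d(x,z)=\mathbb I_{\{z\ne\kappa(0)\}},\qquad d\big(x,(k,z,a)\big)=\begin{cases}\frac14-\frac18a\,\epsilon(k),&z=\kappa(k),\\[2pt]1,&z\ne\kappa(k).\end{cases}$$

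For each $x$, exactly one reproduction has distortion below $1/8$.

**The reference codes.** They are indexed by $a=\pm1$, and both send the data bit. Decoder $a$ outputs the received bit in state $0$ and $(k,\kappa_t(k),a)$ in state $k$. The smaller of their expected cumulative distortions is

$$\frac T4\sum_{k\in\mathcal K}\rho_k-\frac{|S|}8,\qquad S=\sum_{k\in\mathcal K}\rho_k\sum_{t=1}^T\epsilon_t(k). \tag{9}$$

**A random source.** We bound the supremum in $\widehat R_T$ from below by an average over a random source independent of the noise. Let all data and key bits be independent and fair. Independently, draw standard Gaussians $G_1,\ldots,G_T$ and a fair sign $\zeta$.

For $k\in\mathcal K$, divide $\{1,\ldots,T\}$ into consecutive *$k$-blocks* of length

$$l_k=\min\{2^k\beta_k,\lfloor T/2\rfloor\},$$

the last of which may be shorter. On the first $k$-block let $\epsilon_t(k)=\zeta$. On each later one, let $\epsilon_t(k)$ be the sign of the sum of the Gaussians in the *preceding* $k$-block.

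The signs of two centered jointly Gaussian variables with correlation $\varrho\ge0$ have expected product $\frac2\pi\arcsin\varrho\ge\frac2\pi\varrho$. The sum over a full $k$-block has correlation $\sqrt{l_k/T}$ with $G_1+\cdots+G_T$. At least $T/2$ instants lie outside the first $k$-block, and $\lfloor T/2\rfloor\ge T/3$. Therefore

$$\mathbb E|S|\ge\mathbb E\Big[S\,\operatorname{sgn}\sum_tG_t\Big]\ge\frac T\pi\sum_{k\in\mathcal K}\rho_k\sqrt{\frac{l_k}T}\ge\frac{T\,\Psi_T(\beta)}{64\sqrt3\,\pi}. \tag{10}$$

Since $512\sqrt3\,\pi<3000$, the lower bound follows from (9) and (10) once we show that every scheme satisfies

$$\sum_{t=1}^T\mathbb E\,d(x_t,\hat x_t)\ge\frac T4\sum_{k\in\mathcal K}\rho_k. \tag{11}$$

Fix the randomness of the scheme. Let $\nu_k$ be the expected number of packets addressed to $k$. There is no feedback, so the inputs are independent of the noise.

**The cost of packets in state $0$.** Condition on $\Theta=0$ and on $\hat y^{t-1}$. The decoder now maps each of the two possible outputs at time $t$ to a reproduction.

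If the two reproductions coincide, the conditional expected distortion is at least $1/8$, since the current data bit is still fair. If they differ, then for every $x_t$ at least one has distortion at least $1/8$. A packet selects that one with probability $1/2$.

In both cases, the conditional expected distortion is at least $1/16$ times the conditional probability of sending a packet. Thus state $0$ contributes at least

$$\frac1{32}\sum_{k\in\mathcal K}\nu_k \tag{12}$$

to the left side of (11).

**The value of packets in state $k$.** Condition on $\Theta=k\in\mathcal K$. Let $t$ lie in the $k$-block $B$. Let $B'$ be the union of $B$ and the preceding $k$-block, if there is one. Define $\hat x_t'$ as the reproduction obtained when all channel outputs in $B'$ are replaced by erasures.

This reproduction is a function of the noise, the source symbols before $B'$, and the keys $\kappa_1(k),\ldots,\kappa_t(k)$. Source symbols before $B'$ involve no Gaussian indexed in $B'$, and there are no such symbols if $B$ is the first block. Hence, given these variables, $\epsilon_t(k)$ is fair, and so is each $\kappa_t(k')$ with $k'\ne k$, including $k'=0$.

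A triple with first coordinate $k$ therefore has conditional expected distortion at least $1/4$. Any other reproduction has conditional expected distortion at least $1/2$. So $\mathbb E\,d(x_t,\hat x_t')\ge1/4$.

We have $\hat x_t=\hat x_t'$ unless a packet is delivered during $B'$. This has probability at most $1/\beta_k$ times the expected number of packets addressed to $k$ during $B'$. Each instant belongs to $B'$ for at most $2l_k$ values of $t$. Thus state $k$ contributes at least

$$\rho_k\left(\frac T4-\frac{2l_k\nu_k}{\beta_k}\right)\ge\frac{\rho_kT}4-\frac{\nu_k}{32}. \tag{13}$$

Adding (12) and the bounds (13) proves (11).

Finally, suppose that $\mathcal K=\{k\}$. The randomness of the key $\kappa(k)$ was used only in the other nonzero states, and now there are none. We may fix this key to $0$. The side information then reveals only the state, which is already visible from the channel output, so it can be omitted. ■

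*Proof of Theorem 2:* For (a), put $b_0=0$ and apply Lemma 3 with $\beta_k=\lfloor b_k/2\rfloor-\lfloor b_{k-1}/2\rfloor$. Then $\beta_1+\cdots+\beta_k=\lfloor b_k/2\rfloor$, so $b$ is a profile. The assertion about $\lceil n/2\rceil$ bits follows from (8).

We have $b_k\le3\sum_{i\le k}\beta_i$, and the function $x\mapsto\min\{2^{-k},\sqrt{2^{-k}x/T}\}$ is subadditive. Hence

$$\psi_{T,k}(b)\le\sqrt3\sum_{i\le k}2^{-(k-i)/2}\,\psi_{T,i}(\beta).$$

Summing over $k$ gives $\Psi_T(b)\le6\Psi_T(\beta)$, which proves (a).

For (b), keep finitely many of these $\beta_k$, enough to retain half of $\Psi_T(\beta)$, and set the rest to zero.

For (c), choose $k$ maximizing $\psi_{T,k}(b)$. Take $\beta_k=\lfloor b_k/2\rfloor\ge b_k/3$ and set all other entries to zero. In both (b) and (c), $\beta_1+\cdots+\beta_i\le b_i/2$ for every $i$, so $b$ remains a profile. ■

## VI. A Binary Erasure Channel

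The change of exponent at $\alpha=1$ also occurs in a fixed system with small alphabets and no side information.

Fix $\alpha>0$. Let $V=1$ with probability $1/2$, and let $\mathbb P[V\le v]=v^\alpha/2$ for $0\le v<1$. Given $V$, each input bit is delivered independently with probability $V$ and is otherwise erased. Since $V$ can be arbitrarily small, this channel has capacity zero.

A source symbol is a bit $\kappa$ together with a sign $\epsilon$. A reproduction is either a bit, with Hamming distortion from $\kappa$, or a sign $a$, with distortion $1/4-a\epsilon/8$. Reference code $a=\pm1$ sends $\kappa_t$. It outputs the received bit, or $a$ after an erasure.

*Theorem 3:* For this system, the optimal zero-delay redundancy is $\Theta(T^{-1/2})$ if $\alpha>1$. If $\alpha\le1$, it is $\Omega(T^{-\alpha/(1+\alpha)})$ and at most $T^{-\alpha/(1+\alpha)}(\ln T)^{O(1)}$. The implied constants depend on $\alpha$.

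*Proof:* A bit repeated $n$ times is lost with probability $\mathbb E(1-V)^n=O(n^{-\alpha})$. A union bound over $k$ bits gives a profile with $b_k=O(k^{1+1/\alpha}2^{k/\alpha})$. The terms of (1) with $k>\log_2T$ sum to at most $2/T$, so Corollary 1(a) gives both upper bounds.

For the lower bounds, fix the randomness of the scheme and let the $\kappa_t$ be independent and fair.

First let the signs be independent and fair too. Every erasure then costs any scheme at least $1/4$ in expectation. The better reference code saves $\frac18\mathbb E(1-V)\,|\sum_t\epsilon_t|$ relative to this. Hence $\widehat R_T=\Omega(T^{-1/2})$.

Next let all signs equal one fair sign $\epsilon$. The better reference code pays $1/8$ per erasure and nothing otherwise. Given $(\epsilon,\kappa^{t-1})$, the input $y_t$ is either a constant function or a bijective function of $\kappa_t$. Let $A_t$ be the event that it is constant, and let $\nu=\sum_t\mathbb P[A_t]$. On $A_t$ the reproduction does not depend on $\kappa_t$, so its conditional expected distortion is at least $1/8$. The event $V=1$ therefore contributes at least $\nu/16$ to the expected excess distortion.

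Define $y_t'=\kappa_t$ on $A_t$ and $y_t'=y_t$ otherwise. Each $y_t'$ is fair given $(\epsilon,\kappa^{t-1})$, so the sequence $(y_t')$ is independent of $\epsilon$. Given $V=v$ and an erasure at time $t$, the outputs caused by $y$ and $y'$ differ before $t$ with probability at most $v\nu$. Under this conditioning,

$$\mathbb P[\hat x_t\ne\epsilon]\ge\tfrac12-v\nu.$$

The expected distortion at an erasure is at least $\frac18+\frac14\mathbb P[\hat x_t\ne\epsilon]$. In particular, no value of $V$ contributes a negative excess. Keeping only $V=1$ and $V\le1/(4\nu+4)$, we find that the expected excess is at least

$$\frac\nu{16}+\frac{3T}{128}(4\nu+4)^{-\alpha}.$$

If $\nu\ge T^{1/(1+\alpha)}$, the first term is $\Omega(T^{1/(1+\alpha)})$. Otherwise the second one is. ■

## VII. Conclusion

For fixed class size and memories, the sum (1) is the order of the best redundancy that a profile with $b_k\ge2k$ can guarantee. In particular, the hypothesis of a positive error exponent in [6] can be replaced by the summability condition (7), while the bound improves to $O(T^{-1/2})$. When side information is allowed, no weaker condition on such a profile suffices.

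Without side information, we have placed the worst-case redundancy between the largest term of (1) and the whole sum, up to constants. These differ by a factor of at most $O(\ln T)$. We have not determined the exact order in that setting for critical profiles such as $b_k=2^k$.

## Appendix

### A. Proof of Lemma 1

Let $I\subseteq I^*$ have levels $j$ and $h$, with $1\le j\le h$. By construction, $p_I\propto p_{I^*}e^{-H}$ for a vector $H$ with entries in $[0,n_h/\lambda_0]\subseteq[0,1/2]$. Hence $p_I\le2p_{I^*}$ coordinatewise. Also $p_{I_1}\ge p_Ie^{-n_{j-1}/\lambda_0}$, so

$$p_I-p_{I_1}\le\frac{n_{j-1}}{\lambda_0}\,p_I\le\frac{2n_{j-1}}{\lambda_0}\,p_{I^*}\le\pi_j\,p_{I^*}.$$

Thus $q_I$ is a probability distribution. Everything used at the start of $W_I$ depends only on earlier losses, so the algorithm is well defined.

By induction from the root, every node $I$ of level at least $h$ has $\mathbf i_I\sim p_I$, independently of $\mathbf j$. This proves the assertions about switches and windows at levels above $h$.

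For a node $I$ of level $1\le j\le h$, the event $\mathbf j=j$ implies $\mathbf i_I=\mathbf i_{I^*}$. The node therefore switches with probability $\pi_j\,\mathrm{TV}(p_{I^*},q_I)=\tau_I$.

Now let $t$ lie in a node $I^*$ of level $h$. Let $\mathcal P$ be the set of nodes $I\subseteq I^*$ of positive level with $t\in W_I\cup I_1$. It contains at most one node of each level. Given $\mathbf j$, the law of $\mathbf i_t$ is $q_I$ if some $I\in\mathcal P$ has level $\mathbf j$, and is $p_{I^*}$ otherwise. Its unconditional law is therefore

$$p_{I^*}+\sum_{I\in\mathcal P}(p_{I_1}-p_I)=p_t,$$

where the sum telescopes along the path from $I^*$ to $t$.

Finally, a level $j\le h$ is active with probability $n_j/\lambda_0$, while $2n_j/\lambda_0>1$ for $j>h$. ■

### B. Proof of Lemma 2

Let $D$ denote relative entropy, and define

$$\Phi_\lambda(p,L)=-\lambda\ln\sum_ip(i)e^{-L(i)/\lambda}=\min_q\big\{\langle q,L\rangle+\lambda D(q\|p)\big\}.$$

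The minimum is attained at $p^L\propto p\,e^{-L/\lambda}$. We use three facts:

$$\Phi_\lambda(p,L+L')=\Phi_\lambda(p,L)+\Phi_\lambda(p^L,L'), \tag{14}$$

$$\langle p,L\rangle\le\Phi_\lambda(p,L)+\frac{n^2}{8\lambda}\qquad\text{if }L\in[0,n]^N, \tag{15}$$

$$\Phi_{\lambda-\Delta}(p,L)\le\Phi_\lambda(p,L)-2\Delta\,\mathrm{TV}(p,p^L)^2\qquad\text{if }0<\Delta<\lambda. \tag{16}$$

Identity (14) is immediate, and (15) is Hoeffding's lemma [13, Lemma A.1]. For (16), substitute $q=p^L$, formed with parameter $\lambda$, in the minimum defining $\Phi_{\lambda-\Delta}$, and apply Pinsker's inequality.

Let $F(I)$ be the left side of Lemma 2, restricted to the instants and nodes contained in $I$. We prove by induction that every node of level $j$ satisfies

$$F(I)\le\Phi_{\lambda_j}(p_I,L_I)+E_j,\qquad E_0=\frac{n_0^2}{8\lambda_0},\quad E_j=2E_{j-1}+\frac{3c_j^2}{\Delta_j}. \tag{17}$$

For leaves this is (15).

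For $j\ge1$, write $p=p_I$ and $p'=p_{I_1}$. Let $p''\propto p'e^{-L_{I_1}/\lambda_j}$ and $\tau'=\mathrm{TV}(p',p'')$. The induction hypothesis and (16) give

$$F(I_0)\le\Phi_{\lambda_j}(p,L_{I_0})-2\Delta_j\tau_I^2+E_{j-1},$$

$$F(I_1)\le\Phi_{\lambda_j}(p',L_{I_1})-2\Delta_j\tau'^2+E_{j-1}.$$

For the window, (15) gives

$$\langle p',L_{W_I}\rangle\le\langle p'',L_{W_I}\rangle+w_j\tau'\le\Phi_{\lambda_j}(p'',L_{W_I})+\frac{w_j^2}{8\lambda_j}+w_j\tau'.$$

By (14), the three $\Phi$ terms sum to $\Phi_{\lambda_j}(p,L_I)$. Adding the switching term $4c_j\tau_I$, we obtain

$$\begin{aligned}F(I)-\Phi_{\lambda_j}(p,L_I)-2E_{j-1}&\le(4c_j\tau_I-2\Delta_j\tau_I^2)+(w_j\tau'-2\Delta_j\tau'^2)+\frac{w_j^2}{8\lambda_j}\\&\le\frac{2c_j^2}{\Delta_j}+\frac{w_j^2}{8\Delta_j}+\frac{w_j^2}{8\lambda_j}\le\frac{3c_j^2}{\Delta_j}.\end{aligned}$$

This proves (17). The root has the uniform distribution, so $\Phi_{\lambda_J}(p_{\rm root},L_{\rm root})\le\min_iL_{\rm root}(i)+\lambda_J\ln N$. Expanding the recursion for $E_J$ completes the proof. ■

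## References

[1] T. Linder and G. Lugosi, "A zero-delay sequential scheme for lossy coding of individual sequences," *IEEE Trans. Inf. Theory*, vol. 47, no. 6, pp. 2533–2538, 2001.

[2] T. Weissman and N. Merhav, "On limited-delay lossy coding and filtering of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 3, pp. 721–733, 2002.

[3] S. Matloub and T. Weissman, "Universal zero delay joint source-channel coding," *IEEE Trans. Inf. Theory*, vol. 52, no. 12, pp. 5240–5250, 2006.

[4] A. Reani and N. Merhav, "Efficient on-line schemes for encoding individual sequences with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, pp. 6860–6876, 2011.

[5] A. György, T. Linder, and G. Lugosi, "Efficient adaptive algorithms and minimax bounds for zero-delay lossy source coding," *IEEE Trans. Signal Process.*, vol. 52, no. 8, pp. 2337–2347, 2004.

[6] A. György and G. Neu, "Near-optimal rates for limited-delay universal lossy source coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

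[7] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010, pp. 132–143.

[8] A. Daniely and Y. Mansour, "Competitive ratio vs regret minimization: Achieving the best of both worlds," in *Proc. ALT*, 2019.

[9] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich, "From external to swap regret 2.0: An efficient reduction for large action spaces," in *Proc. STOC*, 2024.

[10] B. Peng and A. Rubinstein, "Fast swap regret minimization and applications to approximate correlated equilibria," in *Proc. STOC*, 2024.

[11] M. Maxwell and M. Woodroofe, "Central limit theorems for additive functionals of Markov chains," *Ann. Probab.*, vol. 28, pp. 713–724, 2000.

[12] M. Peligrad and S. Utev, "A new maximal inequality and invariance principle for stationary sequences," *Ann. Probab.*, vol. 33, no. 2, pp. 798–815, 2005.

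[13] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge, U.K.: Cambridge Univ. Press, 2006.
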